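\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Estimating $\beta$-Mixing Coefficients at Long Lags:\\ Minimax Bounds for Markov Processes under a Geometric Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unew\"alder and Khaleghi estimate the coefficient $\beta(m)$ of a stationary Markov process from $n$ steps, given a bound $\beta(k)\le\eta e^{-\gamma k}$. Their error bounds do not depend on the lag $m$. We study how much they can be improved as $m$ grows. For chains on $d$ states and $\eta\ge1$, we give an estimator with expected error at most $C_\gamma\sqrt\eta\,d\,e^{-\gamma m/4}n^{-1/2}$, simultaneously at all lags. The fraction $1/4$ is the largest that holds for all $\eta$. Indeed, for $m\ge2$, $d\ge5m$ and $\eta\ge3e^\gamma$ we prove the minimax lower bound $\min\{e^{-\gamma'm},d\,e^{-\gamma'm/4}n^{-1/2}\}$, up to a factor of order $m\log^{3/2}d$, where $\gamma'=\gamma(1+3e^\gamma/\eta)$. For processes on $[0,1]$ whose pair densities all lie in a sufficiently large ball of $B^s_{1,\infty}(\R^2)$, $s>1$, we find the minimax exponent at the lags $m\sim a\log(n)/\gamma$, $a>0$. It is exact for every fixed $\eta\ge1$ if $s\le4$, and for slowly diverging $\eta$ if $s>4$. In these cases estimation improves polynomially on the given bound if and only if $a<\min\{2/3,\,s/(s+2)\}$.
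\end{abstract}

\noindent{\it Keywords:} $\beta$-mixing, minimax lower bound, geometric ergodicity, Markov process, Hellinger distance

\section{Introduction}
Concentration inequalities for dependent data involve mixing coefficients, and in practice these are replaced by assumed upper bounds. Gr\"unew\"alder and Khaleghi \cite{GK} propose to use estimates instead. Starting from a loose exponential bound on the coefficients of a Markov process, they estimate each of them up to a lag that is logarithmic in the sample size.

An estimate is useful for this purpose only while its error is smaller than the bound it replaces. The assumed bound decays exponentially in the lag, whereas the error bounds of \cite{GK} stay constant. This raises two questions. How fast can the error decay with the lag? Up to which lag can the data improve on the assumption? We first fix the terminology.

\textbf{$\beta$-mixing coefficients.} For a stationary Markov process $(X_t)$, the coefficient $\beta(m)$ equals the total variation distance between the law of $(X_0,X_m)$ and the product of its marginals \cite{Bradley}.

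\textbf{Geometric envelopes.} Such a process is geometrically ergodic exactly when
\begin{equation}\label{eq:env}
\beta(k)\le\eta e^{-\gamma k},\qquad k\ge1,
\end{equation}
for some $\eta,\gamma>0$ \cite[Theorem 21.19]{Bradley}. We call the right side the \emph{envelope}. As in \cite{GK} it is known, and we take $\eta\ge1$.

\textbf{Overview of the main results.} For chains on $d$ states, \cite[Theorems 5 and 6]{GK} give errors of order $d/\sqrt n$ at one lag and $d^2/\sqrt n$ simultaneously over $O(\log n)$ lags, up to logarithms. Theorem~\ref{thm:finite} gives an estimator with
\[
\E\sup_{m\ge1}\,e^{\gamma m/4}\,|\widehat\beta(m)-\beta(m)|\le C_\gamma\sqrt\eta\,\frac d{\sqrt n}.
\]
It also gives a lower bound, for $m\ge2$, $d\ge5m$ and $\eta\ge3e^\gamma$, which shows that $1/4$ cannot be replaced by any number larger than $(1+3e^\gamma/\eta)/4$.

The quarter comes from an example. One might expect that an event which carries information across $m$ steps has probability at most about $e^{-\gamma m}$. Its frequency would then be estimated with error $e^{-\gamma m/2}/\sqrt n$. However, the signed distance to the nearest point of a Bernoulli process is a Markov chain in which excursions of length $m$ have probability about $e^{-\gamma m/2}$, while $\beta(m)=O(me^{-\gamma m})$. The dependence created by the long excursions is cancelled exactly by the other paths. We hide a perturbation in these excursions.

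For real-valued processes with Besov smoothness $s>1$, \cite[Theorem 3]{GK} gives the error $O(\log(n)\,n^{-[s]/(2[s]+2)})$, where $[s]=\lceil s\rceil-1$. We consider processes on $[0,1]$ with this smoothness at every lag, in a ball of large enough radius. At $m\sim a\log(n)/\gamma$ the minimax risk is $n^{-E(a)+o(1)}$, where
\begin{equation}\label{eq:exponent}
E(a)=\max\Big\{a,\ \min\Big\{\frac12+\frac a4,\ \frac{s+(s-1)a}{2s+1}\Big\}\Big\}
\end{equation}
(Theorem~\ref{thm:real} and Corollary~\ref{cor}). This holds for every fixed $\eta\ge1$ if $s\le4$. If $s>4$, it holds for slowly diverging $\eta$, and for fixed $\eta\ge3e^\gamma$ we determine the exponent only to within $3ae^\gamma/\eta$. The exponent $a$ is that of the estimator which always returns zero. Thus the range of lags in which the data help in the worst case grows with the smoothness until $s=4$. Beyond that, for large $\eta$, it stays at about $\frac23\log(n)/\gamma$.

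\textbf{Related literature.} Estimators of $\beta$-mixing coefficients for general stationary processes are studied in \cite{MSS,KL}. Wolfer and Alquier \cite{WA} sharpen the finite-state bounds of \cite{GK} and treat countable state-spaces. The closest lower bounds are those of Judd and Esposito \cite{JE} for the average mixing time. They separate the $\beta$-coefficients of indistinguishable chains at lags of the order of the mixing time. To our knowledge, none of these works gives an error that decays with the lag, or a lower bound on such decay. Perturbation theory for Markov chains \cite{RS,LLS} typically compares the $m$-step or stationary laws of two chains, and that difference does not tend to zero with $m$. Estimation of a finite chain under a Hellinger-type loss is treated in \cite{BKW}. For bounded $m\ge2$, our rate reduces to the one-dimensional rate $n^{-s/(2s+1)}$, up to logarithms. A similar reduction is obtained in \cite{LP} for transition operators with exponentially decaying singular values.

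Several of our tools are borrowed. Moment matching for the absolute value is due to \cite{LNS,CL}, and \cite{JE} combine it, as we do, with $2\times2$ checkerboard perturbations of a transition matrix. Telescoping is standard in perturbation theory, and correcting a pilot estimate by an influence function is classical \cite{BKRW}. We pass to independent pairs by Berbee's coupling \cite{Berbee}, following \cite{GK}.

\textbf{Organization.} Sections~\ref{sec:pre} and~\ref{sec:prob} set up the notation and the minimax problem. Section~\ref{sec:res} states the results, and Section~\ref{sec:disc} lists what they leave open. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
For a signed measure, $\|\cdot\|$ is the total mass of its absolute value, so it is the $L_1$ norm for densities. We identify a stationary Markov process on a Borel subset of $\R$ with the law $\mu$ of $(X_0,X_1)$. If $\pi$ is its marginal, we put
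\[
\Phi_m^\mu=\mathrm{Law}(X_0,X_m)-\pi\otimes\pi,\qquad\text{so that}\qquad\beta_\mu(m)=\tfrac12\|\Phi^\mu_m\|.
\]
The Hellinger distance is $H(\mu,\nu)=(\int(\sqrt{d\mu}-\sqrt{d\nu})^2)^{1/2}$. For bounded $F\ge0$ and $H=H(\mu,\nu)$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:hell}
\int F\,d|\mu-\nu|\le H\big(\|F\|_{L_2(\mu)}+\|F\|_{L_2(\nu)}\big),\qquad
\|F\|_{L_2(\mu)}\le\|F\|_{L_2(\nu)}+H\sup F.
\end{equation}
Throughout, $\rho=e^{-\gamma}$. The constants $c,C>0$ may change from line to line. They depend only on $\gamma$ and, in the real-valued setting, on the smoothness $s$ and the radius $\Lambda$.

\textbf{Besov spaces.} Let $r_s=\lfloor s\rfloor+1$, and let $\Delta_h^{r_s}$ be the difference operator of order $r_s$ with step $h\in\R^2$. The norm of $B^s_{1,\infty}(\R^2)$ is $\|f\|_B=\|f\|_1+\sup_{h\ne0}|h|^{-s}\|\Delta_h^{r_s}f\|_1$. Suppose that $K,L\ge1$, and that smooth functions $g_1,g_2$ satisfy $\|g_1^{(j)}\|_1\le CK^j$ and $\|g_2^{(j)}\|_1\le CL^j$ for $0\le j\le r_s$. Then $\|\Delta_h^{r_s}(g_1\otimes g_2)\|_1\le C\min\{1,|h|(K+L)\}^{r_s}$, and hence
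\begin{equation}\label{eq:tensor}
\|g_1\otimes g_2\|_B\le C(K^s+L^s).
\end{equation}

\section{Problem Formulation}\label{sec:prob}
Let $\M$ be the class of stationary Markov processes that satisfy \eqref{eq:env} for given $\eta\ge1$ and $\gamma>0$. We consider two subclasses.
\begin{itemize}
\item $\B_s$ consists of the processes on $[0,1]$ for which every pair $(X_0,X_k)$, $k\ge1$, has a density $f_k$ with $\|f_k\|_B\le\Lambda$.
\item $\F_d$ consists of the processes on $\{1,\dots,d\}$.
\end{itemize}
We observe $X_0,\dots,X_n$ with $n\ge3$. The minimax risk over a class $\mathcal C$ at lag $m$ is
\[
R_n(m,\mathcal C)=\inf_{\widehat\beta}\sup_{\mu\in\mathcal C}\E_\mu|\widehat\beta-\beta_\mu(m)|.
\]
The estimator $\widehat\beta=0$ shows that $R_n(m,\mathcal C)\le\eta e^{-\gamma m}$. Members of both classes meet the assumptions that \cite{GK} place on the process, so our lower bounds apply in their setting. When $\eta\ge3e^\gamma$ we write
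\[
\xi=3e^\gamma/\eta\in(0,1],\qquad\gamma'=(1+\xi)\gamma .
\]

\section{Theoretical Results}\label{sec:res}
\subsection{Real-valued state-space}
Define
\begin{equation}\label{eq:psi}
w=e^{-\gamma m},\qquad\eps=\Big(\frac{w^{1-1/s}}n\Big)^{\frac s{2s+1}},\qquad\Psi=\min\Big\{w,\ \frac{w^{1/4}}{\sqrt n}+\eps\Big\}.
\end{equation}

\begin{thm}\label{thm:real}
For $s>1$ and $\gamma>0$ there is a $\Lambda_0(s,\gamma)$ such that the following hold for all $\Lambda\ge\Lambda_0$ and $m\ge2$.
\begin{enumerate}
\item[(i)] If $1\le\eta\le n$, then $R_n(m,\B_s)\le C\eta\log^4(n)\,\Psi$.
\item[(ii)] If $\eta\ge1$, then $R_n(m,\B_s)\ge c\,(m+\log n)^{-5/2}\min\{w,\eps\}$.
\item[(iii)] If $\eta\ge3e^\gamma$, then $R_n(m,\B_s)\ge c\min\{e^{-\gamma'm},\,e^{-\gamma'm/4}n^{-1/2}\}$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:match}
For $\eta\ge3e^\gamma$, parts (ii) and (iii) give $R_n(m,\B_s)\ge c\,e^{-\xi\gamma m}(m+\log n)^{-5/2}\Psi$. If $s\le4$, part (ii) alone gives this for all $\eta\ge1$ without the factor $e^{-\xi\gamma m}$. Indeed, $\eps<w$ then implies $n\eps^2=w^{1-1/s}\eps^{-1/s}\ge w^{1-2/s}\ge w^{1/2}$, so that $\Psi\le2\min\{w,\eps\}$.
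\end{rem}

\subsection{Finite state-space}
The upper bound here follows from a perturbation inequality that does not involve the size of the state-space.

\begin{thm}\label{thm:lip}
For any $\mu,\nu\in\M$ on the same state-space and all $m\ge1$,
\[
|\beta_\mu(m)-\beta_\nu(m)|\le C\sqrt\eta\,e^{-\gamma m/4}H(\mu,\nu).
\]
\end{thm}

Let $\widehat\mu$ be the empirical law of the pairs $(X_{t-1},X_t)$, $1\le t\le n$. Let $\widetilde\mu$ minimize $H(\widehat\mu,\cdot)$ over $\F_d$, and set $\widehat\beta(m)=\beta_{\widetilde\mu}(m)$.

\begin{thm}\label{thm:finite}
(i) For every $\mu\in\F_d$,
\[
\E\sup_{m\ge1}e^{\gamma m/4}|\widehat\beta(m)-\beta_\mu(m)|\le C\sqrt\eta\,\frac d{\sqrt n}.
\]
(ii) If $m\ge2$, $d\ge5m$ and $\eta\ge3e^\gamma$, then
\[
R_n(m,\F_d)\ge\frac c{m\log^{3/2}d}\,\min\Big\{e^{-\gamma'm},\ \frac{d\,e^{-\gamma'm/4}}{\sqrt n}\Big\}.
\]
\end{thm}

Take $d=5m$ and $n=\lceil e^{3\gamma'm/2}\rceil$ in (ii), and let $m\to\infty$. This shows that (i) fails if $1/4$ is replaced by a number larger than $(1+\xi)/4$, even when powers of $\log n$ are allowed on the right. Since (i) is deduced from Theorem~\ref{thm:lip}, the exponent in that theorem cannot exceed $(1+\xi)/4$ either.

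\begin{rem}\label{rem:rev}
Over the reversible members of $\F_d$, the minimax risk is at most $C(\sqrt d+m\sqrt\eta)\,d\,e^{-\gamma m/2}n^{-1/2}$. So for $d$ polynomial in $m$, the exponent $1/4$ is caused by non-reversible chains.
\end{rem}

\subsection{The range of useful lags}
\begin{cor}\label{cor}
Fix $a,\gamma>0$ and let $m=\lfloor a\log(n)/\gamma\rfloor$. Let $\eta=\eta_n\to\infty$ with $\log\eta_n=o(\log n)$.
\begin{enumerate}
\item[(i)] If $s>1$ and $\Lambda\ge\Lambda_0$, then $R_n(m,\B_s)=n^{-E(a)+o(1)}$, with $E(a)$ as in \eqref{eq:exponent}. We have $E(a)>a$ if and only if $a<\min\{2/3,s/(s+2)\}$.
\item[(ii)] If $5m\le d=n^{\kappa+o(1)}$ with $0\le\kappa<1/2$, then $R_n(m,\F_d)=n^{-\max\{a,\,1/2-\kappa+a/4\}+o(1)}$. This exponent exceeds $a$ if and only if $a<\frac23(1-2\kappa)$.
\end{enumerate}
For $s\le4$, part (i) also holds for every fixed $\eta\ge1$. For fixed $\eta\ge3e^\gamma$, in both parts, every limit point of $-\log R_n/\log n$ lies between the stated exponent and that exponent plus $a\xi$.
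\end{cor}

The corollary follows by substituting $w\asymp n^{-a}$ in Theorems~\ref{thm:real} and~\ref{thm:finite}, Remark~\ref{rem:match} and the trivial bound $R_n\le\eta w$. For comparison, the bounds of \cite{GK} are polynomially below the envelope only for $a<[s]/(2[s]+2)$ and $a<1/2-\kappa$, respectively.

\section{Discussion}\label{sec:disc}
At logarithmic lags the bounds of \cite{GK} can be improved by powers of $n$, and some coefficients far below $n^{-1/2}$ can be estimated with small relative error. The improvement ends before the lags used in coupling arguments, at which the envelope is of order $1/n$. By Theorem~\ref{thm:real}(ii), for fixed $\eta$ the worst-case error over $\B_s$ at such lags is within logarithmic factors of the envelope, whatever the value of $s$.

Some questions remain. For fixed $\eta$ we do not close the gap between $1/4$ and $(1+\xi)/4$. It arises because our bound on the coefficients of the example has a prefactor linear in the lag, which we absorb by increasing $\gamma$. We do not know whether the optimal exponent really depends on $\eta$. The finite-state lower bound does not cover $d<5m$, and the real-valued upper bound needs a bounded state-space. Finally, we make no claim that the estimators can be computed efficiently.

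\section{Technical Proofs}\label{sec:proofs}
We begin with three lemmas. The first underlies all the upper bounds, and the other two serve the lower bounds.

Let $\nu$ be a stationary Markov process with marginal $\varpi$, transition kernel $Q$ and time-reversed kernel $Q_*$. We fix versions of the kernels that are defined everywhere. For $j,k\ge0$ put
\[
A_j(x)=Q_*^j(x,\cdot)-\varpi,\qquad B_k(y)=Q^k(y,\cdot)-\varpi .
\]
These signed measures have norm at most $2$, and $\int\|A_j\|\,d\varpi=\int\|B_j\|\,d\varpi=2\beta_\nu(j)$. Here $\beta_\nu(0)\le1$, so \eqref{eq:env} extends to lag zero. Define
\begin{equation}\label{eq:Gamma}
\Gamma(x,y)=\sum_{j=0}^{m-1}A_j(x)\otimes B_{m-1-j}(y)-\sum_{j=1}^{m-1}A_j(x)\otimes B_{m-j}(x).
\end{equation}

\begin{lem}\label{lem:exp}
For every stationary Markov process $\mu$ on the same state-space as $\nu$,
\[
\Big\|\Phi_m^\mu-\int\Gamma\,d\mu\Big\|\le12\,m^2H^2(\mu,\nu).
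\]
\end{lem}

\begin{proof}
Write $H=H(\mu,\nu)$. Let $\pi,P,P_*$ be the marginal and the kernels of $\mu$, and let $A_j'(x)=P_*^j(x,\cdot)-\pi$. For the process $\mu$ we have $\Phi_m^\mu=\E[A_0'(X_0)\otimes B_0(X_m)]$ and
\[
B_0(X_m)=B_m(X_0)+\sum_{j=0}^{m-1}\big[B_{m-1-j}(X_{j+1})-B_{m-j}(X_j)\big].
\]
Given $(X_j,X_{j+1})$, the law of $X_0$ is $P_*^j(X_j,\cdot)$. Therefore
\[
\Phi_m^\mu=\int\Big\{A_0'(x)\otimes B_m(x)+\sum_{j=0}^{m-1}A_j'(x)\otimes\big[B_{m-1-j}(y)-B_{m-j}(x)\big]\Big\}\,\mu(dx,dy).
\]
Replacing each $A_j'$ by $A_j$ turns the right side into $\int\Gamma\,d\mu$. We subtract and integrate out $y$:
\begin{align}
\Phi_m^\mu-\int\Gamma\,d\mu={}&(\varpi-\pi)\otimes(\pi-\varpi)Q^m\notag\\
&+\sum_{j=0}^{m-1}\int(A_j'-A_j)(x)\otimes\big[(P-Q)Q^{m-1-j}\big](x,\cdot)\,\pi(dx).\label{eq:rem}
\end{align}
We have $H(\pi,\varpi)\le H$, and so $\|\pi-\varpi\|\le2H$. The law $\pi(dx)Q(x,dy)$ is at Hellinger distance $H(\pi,\varpi)$ from $\nu$, hence at most $2H$ from $\mu$. It follows that $e(x)=\|P(x,\cdot)-Q(x,\cdot)\|$ satisfies $\|e\|_{L_2(\pi)}\le4H$. The same holds for $e_*(x)=\|P_*(x,\cdot)-Q_*(x,\cdot)\|$.

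Next, $P_*^j-Q_*^j=\sum_{i<j}P_*^i(P_*-Q_*)Q_*^{j-1-i}$, so $\|(A_j'-A_j)(x)\|\le\sum_{i<j}P_*^ie_*(x)+2H$. Since $P_*$ is a contraction of $L_2(\pi)$, this function has $L_2(\pi)$ norm at most $(4j+2)H$. By Cauchy--Schwarz, the norm of \eqref{eq:rem} is at most $4H^2+\sum_{j<m}4(4j+2)H^2=(4+8m^2)H^2$.
\end{proof}

For $\tau\in[-1,1]^D$ let $T(\tau)=D^{-1}\sum_i|\tau_i|$. We use the following fact from \cite{LNS} and \cite[Lemma 1]{CL}. There is an absolute constant $c_1>0$ such that, for every $L\ge1$, some two probability measures on $[-1,1]$ have equal moments up to order $L$ and first absolute moments that differ by at least $c_1/L$.

\begin{lem}\label{lem:signs}
Let $\delta\in(0,1]$. Suppose that the data are a fixed function of $(W,\zeta_1,\dots,\zeta_V)$, where:
\begin{itemize}
\item the law of $W$ does not depend on $\tau\in[-1,1]^D$, and $W$ determines $V$, labels $I_1,\dots,I_V\in\{1,\dots,D\}$ and weights $h_1,\dots,h_V\in[-1,1]$;
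\item $\E V\le\lambda$, and given $V$ the labels are independent and uniform;
\item given $W$, the $\zeta_b\in\{-1,1\}$ are independent with means $\delta h_b\tau_{I_b}$.
\end{itemize}
There is an absolute constant $c_0>0$ such that, if $\delta^2(\lambda/D+\log2D)\le c_0$, then every estimator of $T(\tau)$ has worst-case expected absolute error at least $c_0/\log2D$.
\end{lem}

\begin{proof}
Let $V_i$ count the labels equal to $i$, and let $M=28\lambda/D+\log16D$. If $c_0\le1/112$, then $M\delta^2\le1/4$. We have $\Pr(V>16\lambda)\le1/16$, and $\E[e^{V_i}\mid V]\le e^{28\lambda/D}$ when $V\le16\lambda$. Hence $\Pr(\max_iV_i>M)\le1/8$.

Condition on a value of $W$ with $\max_iV_i\le M$. Relative to the uniform law, the signs with label $i$ have density $\sum_S(\delta\tau_i)^{|S|}\prod_{b\in S}h_b\zeta_b$, where $S$ runs over the subsets of $\{b:I_b=i\}$. Average this over two priors for $\tau_i$ whose moments agree up to order $L\ge0$. By Parseval's identity, the two mixtures are at total variation distance at most
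\[
\Big(\sum_{k>L}\binom{V_i}k\delta^{2k}\Big)^{1/2}\le\Big(\sum_{k>L}4^{-k}\Big)^{1/2}=\frac{2^{-L}}{\sqrt3}.
\]
Take $L=\lceil\log_28D\rceil$, and draw the $\tau_i$ independently from one or the other of the two measures quoted above. The two laws of the data are within $1/8+D2^{-L}\le1/4$ in total variation. Under each prior, $T$ has standard deviation at most $D^{-1/2}$. So the two Bayes risks of any estimator sum to at least $3c_1/(4L)-2D^{-1/2}$. This proves the lemma when $D$ exceeds an absolute constant.

For bounded $D$, compare $\tau=0$ with $\tau=(1,0,\dots,0)$, using $L=0$. The laws are within $1/8+1/\sqrt3<3/4$, and the values of $T$ differ by $1/D$.
\end{proof}

The next lemma contains the main example.

\begin{lem}\label{lem:cut}
Let $m\ge2$, $r\ge1$ and $\eta\ge3e^\gamma$. There is a family of processes in $\M$, on $4mr+1$ states, over which the minimax risk for $\beta(m)$ is at least
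\[
c\,(\log2r^2)^{-3/2}\min\{e^{-\gamma'm},\ r\,e^{-\gamma'm/4}n^{-1/2}\}.
\]
\end{lem}

\begin{proof}
\emph{Construction.} Let $q=e^{-\gamma'/2}$ and $p=1-q$. Place a cut at each point of $\mathbb Z+\frac12$ independently with probability $p$. The cuts divide $\mathbb Z$ into blocks. Let $a_t$ and $b_t$ be the numbers of sites to the left and to the right of $t$ in its block, and put
\[
Y_t=\min\{2a_t,\ 2b_t+1\}.
\]
Equivalently, inspect the points $t-\frac12,\,t+\frac12,\,t-\frac32,\,t+\frac32,\dots$ in this order. Then $Y_t$ is the number of points passed before the first cut. Thus $\Pr(Y_t=y)=pq^y$, and
\begin{equation}\label{eq:window}
\{Y_t=y\}\ \text{ depends only on the cuts in }\ \big[t-\tfrac{y+1}2,\ t+\tfrac y2\big].
\end{equation}

Fix $0<\delta\le q^m$ and $\tau\in[-1,1]^{r\times r}$. Given the cuts, each block independently receives two marks $U=(i,\sigma)$ and $U'=(j,\sigma')$ in $\{1,\dots,r\}\times\{-1,1\}$. If the block has exactly $m+1$ sites, their joint law is $(1+\delta\tau_{ij}\sigma\sigma')/(4r^2)$. Otherwise it is uniform. Each mark on its own is uniform in both cases. Site $t$ \emph{shows} the mark $U$ of its block if $Y_t$ is even, and $U'$ if $Y_t$ is odd. Let $X_t$ be the pair formed by $Y_t$ and the mark shown if $Y_t<2m$, and let $X_t=*$ otherwise. This is a stationary process on $4mr+1$ states.

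\emph{Markov property.} Condition on $(X_{t'})_{t'\le t}$. If $X_t=(2b+1,u)$, then $b_t=b$. The next state is $(2b-1,u)$ if $b\ge1$. If $b=0$, a new block starts, at level $0$ and with a uniform mark.

If $X_t=(2a,u)$, then $a_t=a$, and all that the past reveals about the cuts to the right of $t$ is that $b_t\ge a$. So $b_t-a$ is geometric, and there are three cases.
\begin{itemize}
\item With probability $p$, the block has $2a+1$ sites. The next state is $(2a-1,U')$, or a new block starts if $a=0$.
\item With probability $pq$, the block has $2a+2$ sites, and the next state is $(2a+1,U')$.
\item With probability $q^2$, the next state is $(2a+2,u)$, or $*$ if $a+1=m$.
\end{itemize}
In the first two cases the conditional law of $U'$ is determined by $a$ and $u$.

If $X_t=*$, the past reveals only that $b_t\ge m$. The next state is $*$ with probability $q$, and otherwise $(2m-1,U')$. Here $U'$ is uniform, because the block has more than $m+1$ sites. In every case the law of $X_{t+1}$ depends only on $X_t$.

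\emph{The envelope.} First take $\tau=0$, and let $y+y'\le2k-2$. By \eqref{eq:window}, the events $\{Y_0=y\}$ and $\{Y_k=y'\}$ are independent. If sites $0$ and $k$ show the same mark of the same block, then $Y_k=2a_k\ge2k$ or $Y_0=2b_0+1>2k$. So on the intersection of the two events, the marks shown are independent and uniform. Hence \emph{the joint law of the levels and marks at times $0$ and $k$ agrees with the product law wherever $y+y'\le2k-2$}. The total variation distance is then at most the product measure of $\{y+y'\ge2k-1\}$. Merging states into $*$ cannot increase it, so
\[
\beta_0(k)\le q^{2k-1}\big(1+(2k-1)p\big).
\]

For general $\tau$, the law of $(X_0,X_k)$ given the cuts changes only if $0$ and $k$ lie in the same block of $m+1$ sites. This requires $k\le m$ and has probability $(m+1-k)p^2q^m$. On that event the change in total variation is at most $\delta/2\le q^m/2$. Since $(i+1)p^2q^{2i}\le1$ for all $i\ge0$, the overall change is at most $q^{2k}/2$. The marginal does not change. Using $p\le\gamma$ and $q^{-1}\le e^\gamma$, we get
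\[
\beta_\tau(k)\le q^{2k-1}\big(\tfrac32+2kp\big)\le e^\gamma\big(\tfrac32+2\gamma k\big)e^{-\xi\gamma k}\rho^k\le\frac{3e^\gamma}\xi\rho^k=\eta\rho^k .
\]

\emph{The value of $\beta(m)$.} At lag $m$, the law changes only through the event that $\{0,\dots,m\}$ is a block. On this event $Y_0=0$ and $Y_m=1$. As $0+1\le2m-2$, the unperturbed measure $\Phi_m$ vanishes on all such pairs of states. Consequently
\[
\beta_\tau(m)=\beta_0(m)+\tfrac12p^2q^m\delta\,T(\tau).
\]

\emph{The risk.} Call a block \emph{informative} if it has $m+1$ sites and shows both of its marks during the times $0,\dots,n$. Such a block switches from $U$ to $U'$ at one of the $n$ steps. So the number $V$ of informative blocks has mean at most $np^2q^m$.

Let $W$ consist of the cuts and all the marks shown during these times, except the signs $\sigma'$ of the informative blocks. Give each informative block the label $(i,j)$, the weight $1$ and the sign $\zeta=\sigma\sigma'$. Lemma~\ref{lem:signs} applies with $D=r^2$, $\lambda=nq^m$ and
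\[
\delta=c\min\big\{q^m(\log2D)^{-1/2},\ r(nq^m)^{-1/2}\big\}
\]
for a small absolute constant $c$. The risk for $\beta(m)$ is therefore at least $c\,p^2q^m\delta/\log2D$. Finally, $p\ge1-e^{-\gamma/2}$, $q^{2m}=e^{-\gamma'm}$ and $q^{m/2}=e^{-\gamma'm/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}(i)]
The estimator $0$ has risk at most $\eta w$. It therefore suffices to assume $\eps<w$ and to attain the risk $C\eta\log^4(n)(w^{1/4}n^{-1/2}+\eps)$. The condition $\eps<w$ is equivalent to $w>n^{-s/(s+2)}$. Since $s>1$, it implies
\begin{equation}\label{eq:range}
m\le\log(n)/\gamma,\qquad\eps\ge n^{-s/(s+2)},\qquad\eps^{-2/s}\le n\eps .
\end{equation}
By adjusting $C$, we may also assume that $n$ is large.

\emph{Step 1: independent pairs and a pilot.} Let $g=\lceil3\log(n)/\gamma\rceil$ and $N=\lfloor n/(2g+2)\rfloor\ge cn/\log n$. Put $Z_i=(X_{i(g+1)},X_{i(g+1)+1})$ for $0\le i<2N$. By Berbee's coupling (see \cite[Lemma 7]{GK}), their joint law is within $2N\beta(g)\le1/n\le\eps$ of $\mu^{\otimes2N}$ in total variation. Our estimator takes values in $[0,1]$, so we may treat the $Z_i$ as independent.

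We use two standard results. The functions supported in $[0,1]^2$ with $\|f\|_B\le\Lambda$ can be covered by $\exp(Cu^{-2/s})$ balls of radius $u\le1$ in $L_1$ \cite[Section 3.3]{ET}. From $N$ independent draws from $\mu$ and $M$ candidate laws $\nu_i$, one can select a candidate $\nu$ with $\E H^2(\mu,\nu)\le C(\min_iH^2(\mu,\nu_i)+\log(2M)/N)$ \cite{Birge}. Take as candidates an $L_1$-net of $\B_s$, contained in $\B_s$, of radius $2N^{-s/(s+2)}$. Recall that $H^2(\mu,\nu)\le\|\mu-\nu\|$. From $Z_0,\dots,Z_{N-1}$ we obtain $\nu\in\B_s$ such that $H=H(\mu,\nu)$ satisfies
\begin{equation}\label{eq:pilot}
\E H^2\le CN^{-s/(s+2)}\le C\eps\log n .
\end{equation}
We condition on $\nu$ and define $A_j$, $B_k$ and $\Gamma$ from it.

\emph{Step 2: the estimator.} Let $S_l$ be the $L_2$ projection onto piecewise polynomials of degree less than $r_s$ on the $2^l$ dyadic intervals of $[0,1]$. It extends to finite signed measures $\omega$. Put $T_0=S_0$ and $T_l=S_l-S_{l-1}$. Equivalence of norms on polynomials gives
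\begin{equation}\label{eq:proj}
\|S_l\omega\|\le C\|\omega\|,\qquad\|T_l\omega\|_2\le C2^{l/2}\|T_l\omega\| .
\end{equation}
Whitney's inequality with the averaged modulus of smoothness \cite[Chapter 6]{DL}, summed over the dyadic intervals, gives
\[
\|F-S_lF\|_{L_1[0,1]}\le C2^l\int_0^{2^{-l}}\|\Delta_h^{r_s}F\|_1\,dh,\qquad F\in L_1(\R).
\]
Apply this to the sections of $f_k$ and integrate over the other variable. The resulting bound passes to the marginal density. Thus, for every process in $\B_s$ and every $k\ge1$,
\begin{equation}\label{eq:approx}
\|\Phi_k-(S_l\otimes I)\Phi_k\|+\|\Phi_k-(I\otimes S_l)\Phi_k\|\le C2^{-ls}.
\end{equation}
Let $J\le C\log n$ be the largest integer with $2^{-Js}\ge\eps$. Define
\[
\widehat\Phi=\frac1N\sum_{i=N}^{2N-1}(S_J\otimes S_J)\Gamma(Z_i),\qquad\widehat\beta=\min\{1,\tfrac12\|\widehat\Phi\|\}.
\]
Then $|\widehat\beta-\beta_\mu(m)|\le\|\widehat\Phi-\Phi_m^\mu\|$. By Lemma~\ref{lem:exp}, \eqref{eq:proj} and \eqref{eq:approx},
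\begin{equation}\label{eq:bias}
\big\|\E[\widehat\Phi\mid\nu]-\Phi_m^\mu\big\|\le C(m^2H^2+\eps).
\end{equation}

\emph{Step 3: one term under the pilot law.} By \eqref{eq:Gamma}, $(S_J\otimes S_J)\Gamma$ is a signed sum of at most $2m(J+1)^2\le C\log^3n$ terms
\[
G=T_lA_j\otimes T_{l'}B_k,\qquad j+k\in\{m-1,m\},\quad0\le l,l'\le J.
\]
Fix one of them. Put $u=2^{-ls}$ and $u'=2^{-l's}$, both in $[\eps,1]$. The functions $\alpha_i=\|T_lA_i\|$ and $\alpha_i'=\|T_{l'}B_i\|$ are bounded by $C$. In this step $(X_t)$ denotes the process $\nu$. We have $\E\alpha_i(X_0)=\|(T_l\otimes I)\Phi_i^\nu\|$, so
\begin{equation}\label{eq:alpha}
\E\alpha_i(X_0)\le C\eta\rho^i\quad(i\ge0),\qquad\E\alpha_i(X_0)\le Cu\quad(i\ge1).
\end{equation}
The same holds for $\alpha_i'$ with $u'$ in place of $u$. Let
\[
v=\int\|G\|\,d\nu=\E[\alpha_j(X_j)\,\alpha_k'(X_{m-k})].
\]
By \eqref{eq:alpha}, $v\le C\eta\rho^{\max(j,k)}$. We claim that also
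\begin{equation}\label{eq:v}
v\le C\eta\min\{u,\sqrt{uw}\}\quad\text{if }j\ge1,\qquad v\le C\eta\min\{u',\sqrt{u'w}\}\quad\text{if }k\ge1 .
\end{equation}
By time reversal it suffices to prove the first bound. Since $v\le Cu$ by \eqref{eq:alpha}, we may assume $u>w$. Let $i=\lfloor\log(u/w)/(2\gamma)\rfloor$, so that both $u\rho^i$ and $\rho^{m-i}$ are at most $C\sqrt{uw}$. If $i>k$, then $j\ge m-i$, and $v\le C\eta\rho^j$ suffices.

If $i\le k$, then $1\le j\le m-k\le m-i$. Jensen's inequality gives
\[
\alpha_j(X_j)\le\E[\alpha_1(X_1)\mid X_j],\qquad\alpha_k'(X_{m-k})\le\E[\alpha_i'(X_{m-i})\mid X_{m-k}].
\]
By the Markov property and the definition of $\beta$,
\begin{align*}
v\le\E[\alpha_1(X_1)\,\alpha_i'(X_{m-i})]&\le\E\alpha_1(X_0)\,\E\alpha_i'(X_0)+C\beta_\nu(m-i-1)\\
&\le C\eta(u\rho^i+\rho^{m-i}).
\end{align*}
This proves \eqref{eq:v}. We deduce that
\begin{equation}\label{eq:v2}
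2^{l+l'}v=(uu')^{-1/s}v\le C\eta\big(w^{1/2}+w^{1-1/s}\eps^{-1/s}\big)=C\eta\big(w^{1/2}+n\eps^2\big).
\end{equation}
Up to symmetry there are three cases.
\begin{itemize}
\item If $j,k\ge1$ and $w\le u\le u'$, the left side is at most $C\eta\,u^{1/2-2/s}w^{1/2}$. This is monotone in $u\in[w,1]$, hence at most $C\eta(w^{1/2}+w^{1-2/s})$. Now use $\eps<w$.
\item If $j,k\ge1$, $u\le u'$ and $u<w$, the left side is at most $C\eta\,u^{1-1/s}u^{-1/s}\le C\eta\,w^{1-1/s}\eps^{-1/s}$.
\item If $j=0$, then $k=m-1\ge1$ and $v\le C\eta\min\{w,u'\}\le C\eta\,w^{1-1/s}(u')^{1/s}$. Now use $u\ge\eps$.
\end{itemize}

\emph{Step 4: the fluctuation.} By \eqref{eq:proj}, \eqref{eq:hell} and $\|G\|\le C$, followed by \eqref{eq:v2} and \eqref{eq:range},
\[
\int\|G\|_2^2\,d\mu\le C2^{l+l'}(v+H^2)\le C\eta(w^{1/2}+n\eps^2)+Cn\eps H^2 .
\]
On the unit square the $L_1$ norm is at most the $L_2$ norm. So, given $\nu$, the average of the $G(Z_i)$ differs from its mean in expected $L_1$ norm by at most
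\[
\Big(\frac1N\int\|G\|_2^2\,d\mu\Big)^{1/2}\le C\sqrt{\eta\log n}\,\Big(\frac{w^{1/4}}{\sqrt n}+\eps+\sqrt\eps\,H\Big).
\]
Sum over the $C\log^3n$ terms, add \eqref{eq:bias}, and average over $\nu$ using \eqref{eq:pilot}. The risk is at most $C\sqrt\eta\log^4(n)(w^{1/4}n^{-1/2}+\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}(ii) and (iii)]
Fix a smooth density with compact support in $(0,1)$. The \emph{bump} on an interval is its affine copy on that interval.

\emph{Part (iii).} Take the chains of Lemma~\ref{lem:cut} with $r=1$, and regard $*$ as a state of level $2m$. Assign disjoint subintervals of $[0,1]$ to the states, of length $1/(4(y+1)^2)$ at level $y$. This is possible because there are at most two states at each level. Replace each $X_t$ by a conditionally independent draw from the bump on its interval.

The new process is Markov and has the same coefficients $\beta(k)$, $k\ge1$. It carries no additional information about $\tau$. Each $f_k$ is a mixture of products of bumps, so \eqref{eq:tensor} gives $\|f_k\|_B\le C\,\E(1+Y_0)^{2s}$. As $q\le e^{-\gamma/2}$, this is bounded in terms of $s$ and $\gamma$ alone. Lemma~\ref{lem:cut} now gives (iii).

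\emph{Part (ii): construction.} Put
\[
\eps_*=\min\{w,\eps\},\qquad\theta=\frac w{2m},\qquad r=\Big\lceil\frac{w^{-1/s}}m\Big\rceil,\qquad K=\lceil\eps_*^{-1/s}\rceil,\qquad D=Kr.
\]
Let $\delta=c\,\eps_*/(w\sqrt{\log2D})$ for a small absolute constant $c$. Note that $rm\le w^{-1/s}+m\le Cw^{-1/s}$ and $\theta\delta\le\eps_*$.

Call $[0,\frac12)$ the \emph{base}. Fix a smooth density $\varphi$ with compact support in $(0,\frac12)$ that equals $2$ on $[\frac18,\frac38]$. Divide $[\frac12,1]$ into $2rm$ equal intervals. Index them by a position $z\in\{1,\dots,m\}$ and a mark $(j,\sigma)\in\{1,\dots,r\}\times\{-1,1\}$, and let $\varphi_{z,j,\sigma}$ be their bumps. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)$, $|\psi|\le1$ and $\int\psi=0$. Divide $[\frac18,\frac38]$ into $K$ equal cells, and let $\psi_i$ be $\psi$ with its argument rescaled to the $i$th cell. For $\tau\in[-1,1]^{K\times r}$ put $g_j=\sum_i\tau_{ij}\psi_i$.

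The kernel $P_\tau$ moves from $x$ as follows.
\begin{itemize}
\item With probability $\theta$ it \emph{restarts}. It picks the mark $(j,\sigma)$ with probability $(1+\delta\sigma g_j(x))/(2r)$ and draws from $\varphi_{1,j,\sigma}$.
\item Otherwise, if $x$ has position $z<m$ and mark $(j,\sigma)$, it draws from $\varphi_{z+1,j,\sigma}$. If $x$ has position $m$ or lies in the base, it draws from $\varphi$.
\end{itemize}

\emph{Mixing coefficients.} Under $P_0$, the position and mark at time $m$ are set by the last restart among the times $1,\dots,m$. If there is none, $X_m$ has density $\varphi$. So $P_0^m(x,\cdot)=\pi$ for all $x$, where $\pi$ is stationary and equals $(1-\theta)^m\varphi$ on the base.

The restrictions of $\pi$ and $P_\tau(x,\cdot)$ to the base are multiples of $\varphi$, and $\int\varphi g_j=0$. Hence $\pi(P_\tau-P_0)=0$ and $P_\tau(P_\tau-P_0)=0$. It follows that $\pi$ is stationary for $P_\tau$ and that $P_\tau^k=P_0^k+(P_\tau-P_0)P_0^{k-1}$. Therefore $f_k^\tau=f_k^0$ for $k>m$, and
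\begin{equation}\label{eq:fk}
f_k^\tau-f_k^0=(1-\theta)^{m+k-1}\frac{\theta\delta}{2r}\sum_{j,\sigma}\sigma\,(\varphi g_j)\otimes\varphi_{k,j,\sigma},\qquad1\le k\le m .
\end{equation}
In particular $\beta_\tau(k)=0$ for $k>m$, and
\begin{equation}\label{eq:beta2}
\beta_\tau(m)=\tfrac14(1-\theta)^{2m-1}\|\psi\|_1\,\theta\delta\,T(\tau),\qquad\text{where }(1-\theta)^{2m-1}\ge\tfrac14 .
\end{equation}
For $k\le m$ and $x$ in the base, both $P_\tau^k(x,\cdot)$ and $\pi$ dominate $(1-m\theta)\varphi$. The complement of the base has stationary probability at most $m\theta$. So $\beta_\tau(k)\le2m\theta=w\le\eta\rho^k$, and \eqref{eq:env} holds.

\emph{Smoothness.} The density $f_k^0$ is a mixture of products whose factors are $\varphi$ or bumps. The products that involve a bump have total weight at most $2m\theta=w$. By \eqref{eq:tensor} and \eqref{eq:fk},
\[
\|f_k^\tau\|_B\le C\big(1+w(rm)^s\big)+C\theta\delta\big(K^s+(rm)^s\big),
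\]
which is bounded in terms of $s$ and $\gamma$ alone. Let $\Lambda_0$ be the larger of this bound and the one from part (iii).

\emph{The risk.} Let $\zeta_1,\dots,\zeta_V$ be the signs $\sigma$ picked, during the $n$ observed steps, at restarts from points $x\in[\frac18,\frac38]$. Give each the label $(i,j)$, where $i$ is the cell of $x$, and the weight $\psi_i(x)$. Let $W$ collect all the other randomness: the initial state, the restart times, the draws from $\varphi$, the indices $j$, the remaining signs, and the relative locations within the bump intervals. The law of $W$ does not depend on $\tau$. The labels are independent and uniform because $\varphi$ is constant on the cells.

We have $\E V\le\lambda:=n\theta$ and $D\ge(\eps_*w)^{-1/s}/m$. By the definition of $\eps$,
\[
\frac{\eps_*^2}{w^2}\cdot\frac\lambda D\le n\,w^{-1+1/s}\eps_*^{2+1/s}\le1 .
\]
So Lemma~\ref{lem:signs} applies. By \eqref{eq:beta2}, the risk is at least $c\,\theta\delta/\log2D\ge c\,\eps_*/(m\log^{3/2}2D)$. It remains to note that $\log2D\le C(m+\log n)$.
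\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Build $\Gamma$ from $\nu$ and write $H=H(\mu,\nu)$. Each term $A_j\otimes B_k$ of \eqref{eq:Gamma} satisfies
\begin{equation}\label{eq:term}
\int\|A_j\|^2\|B_k\|^2\,d\nu\le16\min\{\beta_\nu(j),\beta_\nu(k)\}\le16\eta\rho^{\max(j,k)}.
\end{equation}
Here $\max(j,k)\ge(m-1)/2$, and each value of $\max(j,k)$ occurs in at most four terms. Summing a geometric series, we find that the function $\|\Gamma\|$ has $L_2(\nu)$ norm at most $C\sqrt\eta\,\rho^{m/4}$. It is also bounded by $8m$.

Lemma~\ref{lem:exp} with $\mu=\nu$ shows that $\Phi_m^\nu=\int\Gamma\,d\nu$. Using the lemma again, together with \eqref{eq:hell},
\[
|\beta_\mu(m)-\beta_\nu(m)|\le\frac12\int\|\Gamma\|\,d|\mu-\nu|+6m^2H^2\le C\sqrt\eta\,\rho^{m/4}H+10m^2H^2 .
\]
The left side is also at most $\eta\rho^m$. Since $\min\{x+y,z\}\le x+\sqrt{yz}$ for $x,y,z\ge0$, the term $10m^2H^2$ may be replaced by $\sqrt{10\eta}\,m\rho^{m/2}H$. Finally, $m\rho^{m/2}\le C\rho^{m/4}$.
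\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite} and Remark~\ref{rem:rev}]
By Lemma~\ref{lem:exp} and $\|\Gamma\|\le8m$, each map $\mu\mapsto\beta_\mu(m)$ is continuous. So $\F_d$ is compact and $\widetilde\mu$ exists. Moreover $H(\widetilde\mu,\mu)\le2H(\widehat\mu,\mu)$.

Restrict the transition matrix $P$ to the support of $\pi$, and let $\Pi$ be the matrix whose rows all equal $\pi$. By \eqref{eq:env}, the spectral radius of $P-\Pi$ is at most $\rho$. Hence $|\tr P^k-1|=|\tr(P-\Pi)^k|\le d\rho^k$. For $k\ge1$, the indicators of $\{(X_0,X_1)=(x,y)\}$ and $\{(X_k,X_{k+1})=(x,y)\}$ have covariance
\[
\mu(x,y)\big[P^{k-1}(y,x)P(x,y)-\mu(x,y)\big].
\]
Dividing by $\mu(x,y)$ and summing over the support of $\mu$ gives $\tr P^k-1$. Therefore
\[
\E H^2(\widehat\mu,\mu)\le\sum_{\mu(x,y)>0}\frac{\operatorname{Var}\widehat\mu(x,y)}{\mu(x,y)}\le\frac1n\Big(d^2+2d\sum_{k\ge1}\rho^k\Big)\le\frac{d^2+2d/\gamma}n .
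\]
Theorem~\ref{thm:lip} holds for all $m$ at once, and (i) follows. Part (ii) is Lemma~\ref{lem:cut} with $r=\lfloor d/(5m)\rfloor\ge d/(10m)$, for which $4mr+1\le d$.

For Remark~\ref{rem:rev}, minimize over the reversible members of $\F_d$, which form a compact set. If $\nu$ is reversible, then $A_j=B_j$. For $j\ge1$, the Cauchy--Schwarz inequality gives
\[
\int\|B_j\|^2\,d\varpi\le\sum_{x,y}\varpi(x)\frac{Q^j(x,y)^2}{\varpi(y)}-1=\tr Q^{2j}-1\le d\rho^{2j},
\]
where $Q$ is restricted to the support of $\varpi$. So the right side of \eqref{eq:term} may be replaced by $16d\rho^{2\max(j,k)}$. The proof of Theorem~\ref{thm:lip} then yields the Lipschitz constant $C(\sqrt d+m\sqrt\eta)\rho^{m/2}$, and we conclude as in (i).
\end{proof}

\end{document}
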